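# PCA-based Multi-Task Learning with Many Tasks: Exact Limits and a Sharp Threshold for Optimal Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article studies multi-task supervised principal component analysis (MTL-SPCA) when tasks are numerous and labels must be learned from the data. Tiomoko, Couillet and Pascal found the limiting law of the projected test point for a fixed number of tasks. We show that (i) their estimated labels can suffer negative transfer once the number of tasks is proportional to the dimension $p$; (ii) other explicit labels admit a finite-sample Gaussian description for any number of tasks, with an exact limit in the proportional regime; and (iii) the resulting multi-class rule asymptotically matches the best classifier that is told the class means up to rotations.

For bounded means and order $p$ target samples, this optimality holds whenever the total sample size is $o(p^3)$. No method achieves it uniformly up to size $cp^3$, for any $c>0$.

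## 1 Introduction

**From few to many tasks.** Supervised PCA [2] projects data on the directions most correlated with a label matrix. In its multi-task version [1], the labels are free parameters which decide how much each task contributes to a target task. The main theorem of [1] gives the limiting law of the projection and leads to optimal binary labels. It requires a fixed number of tasks and deterministic labels.

**The cost of estimating relatedness.** The optimal labels depend on the Gram matrix of all class means. With few tasks, this matrix is estimated consistently. With order $p$ tasks it is not, and the estimated labels correlate with the training noise. Both the method and its performance formula must then change.

**Article contributions.**

- We extend the projection theorem of [1] to data-dependent labels, with a finite-sample bound for all means and all numbers of tasks and classes. We find the deterministic limit when the number of tasks is at most proportional to $p$ (Theorem 1).
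- We prove that our multi-class labels are asymptotically optimal among all classifiers, in the minimax sense over the rotations of any given configuration of means (Theorem 2).
- We show that a total sample size of order $p^3$ is the exact threshold for this optimality (Theorem 3).

**Supplementary material.** The proofs are in Appendices A–D.

**Notation.** The $e_j$ are canonical vectors, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal Q$ is the standard Gaussian tail function. If $v_1,\dots,v_m$ have Gram matrix $\Gamma$, then $\mathcal E(\Gamma)$ is the Bayes error for the equiprobable classes $\mathcal N(v_j,I)$. For $m=2$ it equals $\mathcal Q(\|v_1-v_2\|/2)$.

## 2 Related works

The closest works are [1] and [3]. The first optimizes binary labels and treats more classes by a one-versus-all heuristic. In the second, Nguyen and Couillet identify the binary error of [1] with the Bayes risk for a fixed number of tasks, by a cavity argument that assumes replica symmetry. A semi-supervised algorithm is analysed in [4], and weighted discriminant rules with non-identity covariances in [5, 6].

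For many tasks, Blanchard, Fermanian and Marienwald [7] study convex combinations of empirical means. They note that the full Gram matrix appears too hard to estimate, and compete with oracles that know less. Rates for shared subspaces are given in [8], and distribution-free limits to adaptation in [9]. To our knowledge, the exact optimal classification error with many tasks of unknown relatedness had not been determined.

Our labels apply the Efron–Morris estimator [10] by blocks, as Matsuda [11] does in a fixed basis; Lemma 1 is a variant of his oracle inequality. Comparison with the best rotation-invariant rule goes back to Stein [12]. It also underlies extensive-rank matrix denoising [13, 14, 15], where the loss is averaged over all columns and so does not control a few target columns. Leeb [16] treats weighted losses for low-rank spectral denoisers. We use three further standard devices: differentiating a group invariance, perturbing the noise level, and Kolmogorov's fractional-moment bound for analytic functions.

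## 3 Supervised principal component analysis: few-task preliminaries

**Assumption 1 (Distribution of $X$).** There are $k$ tasks with $m\ge2$ classes each. Class $j$ of task $t$ contributes $n_{tj}\ge1$ columns to $X\in\mathbb R^{p\times n}$, with law $\mathcal N(\mu_{tj},I_p)$. The columns are independent, and $M=[\mu_{11},\dots,\mu_{km}]$ is deterministic.

Task 1 is the target. Write $\mu_j=\mu_{1j}$, $n_j=n_{1j}$, $M_1=[\mu_1,\dots,\mu_m]$, and
$$n_*=\min_jn_j,\qquad r_*=\max_j\|\mu_j\|,\qquad K=m(k-1),\qquad q=\min(p,K).$$
Let $J\in\{0,1\}^{n\times mk}$ be the membership matrix and $\mathcal D_n=\operatorname{diag}(n_{tj})$. A sufficient statistic is
$$[T,S]=XJ\mathcal D_n^{-1/2}=[B,A]+[Z_T,Z_S],\qquad [B,A]=M\mathcal D_n^{1/2}.$$
Here $T\in\mathbb R^{p\times m}$ comes from the target, $S\in\mathbb R^{p\times K}$ comes from the other tasks, and $Z_T,Z_S$ have independent $\mathcal N(0,1)$ entries. Put $\mathcal M=\frac1p[B,A]^\top[B,A]$.

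The error $\epsilon(g;M)$ of a classifier $g$ is averaged over $X$ and over an independent test point $\mathbf x$ from a uniformly chosen target class.

**SPCA with few tasks.** Given class labels $\tilde y$, set $y=J\tilde y$ and let $V$ contain the dominant eigenvectors of $Xyy^\top X^\top$. For fixed $k,m,\tilde y$ and $n_{tj}\asymp p$, Theorem 3 of [1] states that $V^\top\mathbf x$ is asymptotically Gaussian with identity covariance. For $m=2$ the best labels are
$$\tilde y^\star=\mathcal D_n^{-1/2}(\mathcal M+I)^{-1}\mathcal M\mathcal D_n^{-1/2}(e_1-e_2).\tag{1}$$
In our normalization their error tends to $\mathcal E(\mathcal H^{\rm or})$. The oracle matrix $\mathcal H^{\rm or}$ is the limit of the upper-left $m\times m$ block of
$$p\,\mathcal D_n^{-1/2}\mathcal M(\mathcal M+I)^{-1}\mathcal M\mathcal D_n^{-1/2}.$$

**Proposition 1 (Negative transfer of estimated labels).** *Let $m=2$, $\mu_1=-\mu_2$ of unit norm, $n_1=n_2=p/2$, $A=0$, all class sizes even, and $K/p\to\gamma\in[0,1)$. Use (1) with the split-sample estimate of $\mathcal M$ from [1, Remark 1]. Even with the best threshold, the error tends to $\mathcal Q(\sqrt{(1-\gamma)/2})$. Single-task SPCA attains $\mathcal Q(\sqrt{1/2})$.*

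**A benchmark for many tasks.** Let the orbit $\mathcal O(M)$ consist of the mean matrices obtained by replacing $(B,A)$ with $(OB,OAR)$, for orthogonal $O$ and $R$. These transformations leave $\mathcal H^{\rm or}$ unchanged. Define
$$\epsilon^\star(M)=\inf_g\ \sup_{M'\in\mathcal O(M)}\epsilon(g;M').$$
The infimum is over all classifiers, and they may depend on $M$. They thus know the spectrum of $A$ and the alignment of the target means with each of its singular directions. Any classifier invariant under these rotations has error at least $\epsilon^\star(M)$ at $M$ itself. A rule using other information, such as which individual tasks are relevant, may do better at a particular $M$.

## 4 From few- to many-task SPCA-based learning

### 4.1 Multi-class setting

Write $S=\sum_{i\le q}\sigma_iu_iv_i^\top$, where $\sigma_1>\dots>\sigma_q>0$ almost surely.

**Algorithm 1 (Many-task SPCA).** The input is $X$, $\mathbf x$ and an integer $d\ge2m+2$.

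1. Split the last $d\lfloor q/d\rfloor$ vectors $u_i$ into consecutive groups of $d$. Their spans are the *full blocks*. If $p-q\ge d$, take $\ker S^\top$ as one more block. Call these blocks $E_1,\dots,E_N$, and let $E_0$ be the orthogonal complement of their sum. Let $P_b$ project on $E_b$, and put $d_b=\dim E_b$.
2. Set $\Gamma_0=I_m$ and $\Gamma_b=I_m-(d_b-m-1)(T^\top P_bT)^{-1}$ for $b\ge1$. Compute
$$\hat B=\sum_{b=0}^NP_bT\Gamma_b,\qquad \hat M=[\hat\mu_1,\dots,\hat\mu_m]=\hat B\operatorname{diag}(n_j)^{-1/2}.$$
3. Output $\hat g(\mathbf x)=\arg\min_j\|\mathbf x-\hat\mu_j\|$.

This is MTL-SPCA with particular labels. Let $\Gamma_*$ be the matrix of the block containing $\ker S^\top$, or $I_m$ if that kernel is trivial. The columns of $\hat B-T\Gamma_*$ lie in the range of $S$. Hence, with $S^+$ the pseudo-inverse,
$$\tilde y=\mathcal D_n^{-1/2}\begin{bmatrix}\Gamma_*\\ S^+(\hat B-T\Gamma_*)\end{bmatrix}\operatorname{diag}(n_j)^{-1/2}\tag{2}$$
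gives $Xy=\hat M$. The SPCA directions lie in
$$\mathcal V=E_0\oplus\bigoplus_{b\ge1}\operatorname{span}(P_bT).$$

**Assumption 2 (Growth rate).** As $p\to\infty$, $m$ is fixed, $\operatorname{diag}(n_j/p)\to\mathcal D\succ0$, $K/p\to\gamma\in[0,\infty)$, and $\|\mathcal M\|$ is bounded. The eigenpairs $(\ell_i,\xi_i)_{i\le p}$ of $AA^\top/p$ satisfy, weakly,
$$\frac1p\sum_i\delta_{\ell_i}\to\alpha,\qquad \frac1p\sum_iB^\top\xi_i\xi_i^\top B\,\delta_{\ell_i}\to\beta.$$

The $m\times m$ matrix measure $\beta$ describes task relatedness. No rank condition is imposed.

Let $\rho$ be the limiting eigenvalue distribution of $SS^\top/p$. By [17], the function $\chi(z)=1+\int\rho(dx)/(x-z)$ solves
$$1-\frac1\chi=\int\frac{\alpha(d\ell)}{\ell-\omega},\qquad \omega=z\chi^2+(1-\gamma)\chi.$$
The measure $\rho$ has mass $(1-\gamma)_+$ at zero and a density on $(0,\infty)$. Where that density is positive, define, using boundary values from the upper half-plane,
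$$H(x)=\int\frac{\ell+x|\chi(x)|^2}{|\ell-\omega(x)|^2}\,\beta(d\ell).$$
If $\gamma<1$, put $H(0)=\int\beta(d\ell)/(\ell+\omega_0)$, where $\omega_0>0$ solves $\int\alpha(d\ell)/(\ell+\omega_0)=1$. With $\phi(H)=H(I+H)^{-1}$, set
$$\mathcal H=\mathcal D^{-1/2}\Big(\beta(\mathbb R_+)-\int\phi(H(x))\,\rho(dx)\Big)\mathcal D^{-1/2}.\tag{3}$$

**Theorem 1 (MTL-SPCA with many tasks).** *Let Assumption 1 hold and let $\mathbf x\sim\mathcal N(\mu_j,I_p)$ be independent of $X$.*

*(i) Let $V$ have orthonormal columns in $\mathcal V$, depending on $X$ in any way. There is a vector $G_j$ with law $\mathcal N(V^\top\hat\mu_j,I)$ given $X$ such that*
$$\mathbb E\|V^\top\mathbf x-G_j\|^2\le\Delta_1^2,\qquad \Delta_1=\sqrt{\frac{3d+(m+1)q/d}{n_*}}.$$

*(ii) Let Assumption 2 also hold, with $d\to\infty$ and $d/p\to0$. Write the thin singular value decomposition $\hat M=V\Lambda W^\top$, so that $V$ is the SPCA projector for the labels (2). Then, in probability, $\hat M^\top\hat M\to\mathcal H$ and*
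$$WV^\top\mathbf x-G_j\to0,\qquad G_j\sim\mathcal N(\mathcal H^{1/2}e_j,I_m).$$
*Moreover, $\epsilon(\hat g;M)\to\mathcal E(\mathcal H)$.*

For fixed $k$, take $d>K$. Then $\mathcal V$ contains the columns of $XJ$, so part (i) covers all label matrices, including those of [1, Theorem 3]. It needs no eigenvalue gap. Since $q\le p$, the bound is uniform in the number of tasks.

**Corollary 1 (Explicit cases).** *Under Assumption 2:*

*(i) If $\gamma=0$, then $\mathcal H=\mathcal H^{\rm or}$.*

*(ii) If $\gamma>0$ and $\alpha=\delta_0$, then $\rho$ is the Marčenko–Pastur law with edges $(1\pm\sqrt\gamma)^2$, and*
$$H(x)=\int\frac{\beta(d\ell)}{1+\ell-\ell x/(\gamma+\ell)}.$$
*If also $\beta((0,\infty))\ne0$, then $\mathcal H^{\rm st}\preceq\mathcal H\preceq\mathcal H^{\rm or}$ and neither relation is an equality. Here $\mathcal H^{\rm st}$ is the value of $\mathcal H$ when the other tasks are discarded.*

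Case (ii) covers bounded means with $n\asymp p$, which is the scaling of [1], when $k\asymp p$. The gain over $\mathcal H^{\rm st}$ requires no isolated eigenvalue of $SS^\top$.

### 4.2 Multi-class classification and optimal labels

**Theorem 2 (Optimality among all classifiers).** *Under Assumption 1, for all $p,k,m,n_{tj},M$ and $d\ge2m+2$,*
$$0\le\epsilon(\hat g;M)-\epsilon^\star(M)\le\Delta_1+\Delta_2,\qquad \Delta_2=\sqrt{\frac{d+2(d\|A\|_F)^{2/3}+2r_*^2}{n_*}}.$$
*Also, $\epsilon(\hat g;M)$ exceeds the error of any single-task SPCA rule by at most $\Delta_1$.*

Under Assumption 2 we have $\|A\|_F=O(p)$. Taking $d\asymp p^{1/5}$ in Theorems 1 and 2 gives
$$\epsilon^\star(M)\to\mathcal E(\mathcal H).$$
By Theorem 1(ii), every choice $1\ll d\ll p$ then attains this limit.

**Remark 1 (Known relatedness).** If $K<d$, the proof uses only the rotations $O$. Theorem 2 then holds for the smaller orbit with $R=I$, on which $\mathcal M$ is known, and with $r_*/\sqrt{n_*}$ in place of $\Delta_2$. This proves the optimality announced in [1, Remark 2] and extends it to any fixed number of classes and $k=o(p)$ tasks.

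### 4.3 A sharp threshold for optimality

**Theorem 3 (Cubic threshold).**

*(i) Fix $m$. Suppose that $n_*/p$ is bounded below, that all $\|\mu_{tj}\|$ are bounded, and that $n=o(p^3)$. Take $d=\max\{2m+2,\lceil(p^3/n)^{1/5}\rceil\}$. Then, uniformly in $k$ and $M$,*
$$\epsilon(\hat g;M)-\epsilon^\star(M)=O\big((n/p^3)^{1/10}\big).$$

*(ii) For every $c>0$ there is $c'>0$ with the following property. For all large even $p$, there is a choice of $k$ and of class sizes, with $m=2$, $n_1=n_2=p/2$ and $n\le cp^3$, for which*
$$\inf_g\ \sup_{M:\ \max\|\mu_{tj}\|\le2}\big[\epsilon(g;M)-\epsilon^\star(M)\big]\ge c'.$$

At size $p^3$, individual singular vectors of $S$ can remain correlated with those of $A$. The benchmark can then exploit order $p$ separate alignments, which the target data cannot estimate accurately.

### 4.4 Complexity of the algorithm

For fixed $m$, Algorithm 1 needs $O(np)$ operations for the class sums and $O(pKq)$ for one singular value decomposition. It uses neither sample splitting nor cross-validation.

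## 5 Supporting examples

The values below are evaluations of the limiting formulas. In both examples $m=2$, $\mu_1=-\mu_2=\mu$, $\|\mu\|=1$ and $n_1=n_2=p/2$.

**Uninformative tasks.** Let $A=0$. By Proposition 1, the error of the estimated labels (1) is $0.309$ at $\gamma=1/2$ and tends to $1/2$ as $\gamma\to1$. Algorithm 1 keeps the single-task error $0.240$ for every $\gamma$.

**Increasing the number of tasks.** Spread $p$ further samples over $K\sim\gamma p$ classes with means $\pm\mu$, where $\gamma\le1$. Then $\beta=vv^\top\delta_1$ with $v=(e_1-e_2)/\sqrt2$. Corollary 1 gives the optimal error $\mathcal Q(\sqrt{h_\gamma})$, where
$$h_\gamma=1-\int\frac{(1+\gamma)\,\rho(dx)}{3(1+\gamma)-x}=\frac{1-\gamma+\sqrt{1+\gamma+\gamma^2}}3.$$
This error is $0.207$ at $\gamma=0$ and $0.224$ at $\gamma=1$. The few-task formula predicts $0.207$ throughout.

## 6 Conclusion

With suitable labels, SPCA remains asymptotically optimal for multi-class problems with many tasks, up to total sample size $o(p^3)$. Formula (3) gives the exact price of learning task relatedness. Like [1, Theorem 3], these results concern isotropic Gaussian classes. Unknown covariances are not treated, and the exponent $1/10$ is not claimed to be sharp.

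# Supplementary material

Let $\Pi$ project on $\mathcal V$. For $b\ge1$, let $Q_b$ project on the orthogonal complement of $\operatorname{span}(P_bT)$ in $E_b$. Then
$$I-\Pi=\sum_{b\ge1}Q_b,\qquad Q_bT=0,\qquad Q_bB=-Q_bZ_T.\tag{4}$$
The total variation distance between $\mathcal N(v,I)$ and $\mathcal N(v',I)$ is at most $\|v-v'\|/2$. So moving the class means from $v_j$ to $v'_j$ changes the error of any fixed rule, and also the Bayes error, by at most
$$\frac1{2m}\sum_j\|v_j-v_j'\|.\tag{5}$$
In particular, $\mathcal E$ is continuous.

## A Proofs of Proposition 1 and Theorem 1(i)

**Proof of Proposition 1.** Put $Y=[T,S]/\sqrt p$, $v=(e_1-e_2)/\sqrt2$ and $t=Yv$. The split-sample estimate is $Y^\top Y-\hat D$, where $\hat D$ is diagonal and each diagonal entry of $p\hat D$ is chi-square with $p$ degrees of freedom. Thus $\|\hat D-I\|\to0$ in probability.

On $v^\perp$, the matrix $Y$ consists of $K+1$ pure noise columns independent of $t$. Their least singular value tends to $1-\sqrt\gamma$. If $P$ projects on their orthogonal complement, then
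$$\|t\|^2\to2,\quad \mu_1^\top t\to1,\quad \|Pt\|^2\to2(1-\gamma),\quad \mu_1^\top Pt\to1-\gamma.$$
By block inversion, $(Y^\top Y)^{-1}$ is bounded in probability. The direction $Xy$ is therefore proportional to
$$w=t-Y(Y^\top Y)^{-1}v+o_P(1)=t-Pt/\|Pt\|^2+o_P(1).$$
Hence $\mu_1^\top w\to1/2$ and $\|w\|^2\to1/(2-2\gamma)$. The best threshold gives error $\mathcal Q(|\mu_1^\top w|/\|w\|)$. Single-task SPCA uses $w=t$. ∎

**Lemma 1.** *Let $T=B+Z\in\mathbb R^{D\times m}$, with $B$ deterministic, $Z$ standard Gaussian and $D\ge2m+2$. Let $P$ project on $\operatorname{span}T$ and put $\psi=T(T^\top T)^{-1}e_j$. Then*
$$\mathbb E\|\psi\|^2\le2/D,\qquad \mathbb E\|Te_j-(D-m-1)\psi-PBe_j\|^2\le m+1.$$

*Proof.* Condition on the other columns of $T$, and let $P'$ project on their span. Put $t=(I-P')Te_j$ and $\zeta=(I-P')Ze_j$. These vectors lie in a space of dimension $r=D-m+1\ge5$. We have $\psi=t/\|t\|^2$ and $P=P'+tt^\top/\|t\|^2$. A noncentral chi-square variable stochastically dominates a central one, so
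$$a:=\mathbb E\|t\|^{-2}\le1/(r-2)\le2/D.$$
The vector in the second claim is the orthogonal sum $P'Ze_j+(t^\top\zeta-r+2)\psi$. Gaussian integration by parts gives
$$\mathbb E\frac{t^\top\zeta}{\|t\|^2}=(r-2)a,\qquad \mathbb E\frac{(t^\top\zeta)^2}{\|t\|^2}=1+(r-1)(r-2)a.$$
Its expected squared norm is thus $m-1+1+(r-2)a\le m+1$. ∎

**Proof of Theorem 1(i).** Condition on $S$ and apply Lemma 1 in each $E_b$, $b\ge1$. Since $d_0<2d$ and $N\le q/d+1$,
$$\mathbb E\|\hat\mu_j-\Pi\mu_j\|^2\le\frac{d_0+(m+1)N}{n_j}\le\Delta_1^2.\tag{6}$$
Take $G_j=V^\top(\hat\mu_j+\mathbf x-\mu_j)$. Then $V^\top\mathbf x-G_j=V^\top(\Pi\mu_j-\hat\mu_j)$. ∎

The rule $\hat g$ depends on $\mathbf x$ only through $\Pi\mathbf x$, and it is the Bayes rule for the means $\hat\mu_j$. Applying (5) twice, and then (6), gives
$$\big|\epsilon(\hat g;M)-\mathbb E\,\mathcal E(M_1^\top\Pi M_1)\big|\le\Delta_1.\tag{7}$$

## B Proof of Theorem 2

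The error of $\hat g$ and the law of $M_1^\top\Pi M_1$ are constant on $\mathcal O(M)$. This gives $\epsilon(\hat g;M)\ge\epsilon^\star(M)$.

A single-task SPCA rule sees $\mathbf x$ only through $T^\top\mathbf x$, and $\operatorname{span}T\subset\mathcal V$. Its error is thus at least $\mathbb E\,\mathcal E(M_1^\top\Pi M_1)$. So (7) proves the last claim of the theorem.

For the lower bound on $\epsilon^\star$, draw $O,R$ independently from Haar measure. From now on in this appendix, $A,B,\mu_j$ denote the resulting random means. The Bayes error under this prior is at most $\epsilon^\star(M)$. Fix $j$ and write $\mathbf x=\mu_j+\mathbf z$.

### B.1 Consequences of invariance

Complete the $u_i$ to an orthonormal basis of $\mathbb R^p$, and set $\sigma_i=0$, $v_i=0$ for $i>q$. Define an antisymmetric matrix $C$ and numbers $a_i$ by
$$u_i^\top Cu_l=(\sigma_l-\sigma_i)(u_i^\top Av_l+u_l^\top Av_i),\qquad a_i=\mathbb E[u_i^\top Av_i\mid S].$$

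**Lemma 2.** *We have*
$$\mathbb E[C\mid S]=0,\qquad \mathbb E[C+BT^\top-TB^\top\mid S,T]=0,\tag{8}$$
$$\mathbb E[C+BT^\top-TB^\top+\mu_j\mathbf z^\top-\mathbf z\mu_j^\top\mid S,T,\mathbf x]=0,\tag{9}$$
$$\mathbb E[(u_i^\top Cu_l)^2\mid S]=2(\sigma_i-\sigma_l)(a_i-a_l)\qquad(i,l\le q).\tag{10}$$
*Moreover, $a_1\ge\dots\ge a_q\ge0$ and $\mathbb E\sum_i\sigma_ia_i=\|A\|_F^2$.*

*Proof.* The norms of $A,B,\mu_j$ are constant on the orbit. The posterior therefore has density proportional to $\exp(\langle S,A\rangle+\langle T,B\rangle+\mathbf x^\top\mu_j)$ with respect to the prior. Its normalizing constant $\mathcal L(S,T,\mathbf x)$ is smooth and equals $\mathcal L(OSR,OT,O\mathbf x)$ for all orthogonal $O,R$.

For $i\ne l$, put $\Omega=u_iu_l^\top-u_lu_i^\top$ and $\Omega'=v_iv_l^\top-v_lv_i^\top$. Then $\mathcal L$ is constant along the curve
$$\theta\mapsto(e^{\theta\Omega}Se^{-\theta\Omega'},\,e^{\theta\Omega}T,\,e^{\theta\Omega}\mathbf x).$$
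At $\theta=0$, the first component has derivative $S'=(\sigma_l-\sigma_i)(u_iv_l^\top+u_lv_i^\top)$. Differentiating $\mathcal L$ gives entry $(i,l)$ of (9), because $\mu_j\mathbf x^\top-\mathbf x\mu_j^\top=\mu_j\mathbf z^\top-\mathbf z\mu_j^\top$. The same computation for $\mathcal L(S,0,0)$ and $\mathcal L(S,T,0)$ gives (8).

For $i,l\le q$, the second derivative is $S''=2(\sigma_l-\sigma_i)(u_iv_i^\top-u_lv_l^\top)$. Differentiating $\mathcal L(S,0,0)$ twice gives
$$\mathbb E[\langle S',A\rangle^2+\langle S'',A\rangle\mid S]=0.$$
This is (10), and it implies that the $a_i$ are nonincreasing.

As a function of $\sigma_q$ alone, $\log\mathcal L(S,0,0)$ is even and convex, with derivative $a_q$. So $a_q\ge0$. Finally, $\mathbb E\sum_i\sigma_ia_i=\mathbb E\langle S,A\rangle=\|A\|_F^2$. ∎

### B.2 The posterior mean nearly lies in the SPCA space

Put $\bar\mu_j=\mathbb E[\mu_j\mid S,T,\mathbf x]$ and $\psi_b=P_bT(T^\top P_bT)^{-1}e_j$. Multiply (9) by $Q_b$ on the left and by $\psi_b$ on the right. Since $Q_bT=0$ and $T^\top\psi_b=e_j$,
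$$\sqrt{n_j}\,Q_b\bar\mu_j=-\mathbb E[Q_b(C+\mu_j\mathbf z^\top-\mathbf z\mu_j^\top)\psi_b\mid S,T,\mathbf x].$$

For a full block, let $w_b$ and $w'_b$ be the ranges of its $\sigma_i$ and of its $a_i$. Any $d$ numbers $x_i$ with range $w$ satisfy $\sum_{i,l}(x_i-x_l)^2\le d^2w^2/2$. Antisymmetry, (10) and Cauchy–Schwarz therefore give
$$\mathbb E[\|P_bCP_b\|^2\mid S]\le\tfrac12\mathbb E[\|P_bCP_b\|_F^2\mid S]\le\tfrac12d^2w_bw_b'.$$
For the kernel block $P_bCP_b=0$, and we set $w_b=w'_b=0$. Also,
$$\|P_b(\mu_j\mathbf z^\top-\mathbf z\mu_j^\top)P_b\|\le\|P_b\mu_j\|\,\|P_b\mathbf z\|.$$
Given $(A,B,S,\mathbf z)$, Lemma 1 bounds the expectation of $\|\psi_b\|^2$ by $2/d_b$. Jensen's inequality now yields
$$n_j\,\mathbb E[\|Q_b\bar\mu_j\|^2\mid S]\le2d\,w_bw_b'+4\,\mathbb E[\|P_b\mu_j\|^2\mid S].\tag{11}$$

Fix an integer $s\ge1$. Mark the $s$ full blocks with the largest singular values. Among the remaining full blocks, mark the $s$ with the largest $w_bw_b'$. If there are at most $2s$ full blocks, mark them all. The marking is a function of $S$.

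Suppose some full block is unmarked. Let $\Sigma$ be the sum of $\sqrt{w_bw_b'}$ over the full blocks after the first $s$. The sequences $\sigma_i$ and $a_i$ are nonnegative and nonincreasing, so Cauchy–Schwarz gives
$$\Sigma^2\le\sigma_{sd}\,a_{sd}\le\frac1{sd}\sum_i\sigma_ia_i.$$
Each unmarked block has $\sqrt{w_bw_b'}\le\Sigma/s$. Hence the sum of $w_bw_b'$ over unmarked blocks is at most $\Sigma^2/s$.

Put $\Pi'=\Pi+\sum_{b\text{ marked}}Q_b$. Summing (11) over unmarked blocks gives
$$\mathbb E\|(I-\Pi')\bar\mu_j\|^2\le\frac{2\|A\|_F^2/s^2+4r_*^2}{n_*}.\tag{12}$$
By (4), and since $Z_T$ is independent of $S$,
$$\mathbb E\|(\Pi'-\Pi)\mu_j\|^2\le\frac1{n_j}\mathbb E\sum_{b\text{ marked}}\|P_bZ_Te_j\|^2\le\frac{2sd}{n_*}.\tag{13}$$

### B.3 From the posterior mean to classification

Given $X$, the density of $\mathbf x$ relative to $\mathcal N(0,I_p)$ is
$$f(x)=\mathbb E[e^{\mu_j^\top x-\|\mu_j\|^2/2}\mid S,T],$$
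and $\nabla\log f(\mathbf x)=\bar\mu_j$.

Compare $\mathbf x$ with $\mathbf x'=\Pi'\mu_j+\mathbf z$. They have the same projection under $\Pi'$. Given $X$ and that projection, the other component of $\mathbf x'$ is standard Gaussian.

The Gaussian logarithmic Sobolev inequality [20] states that a law with density $h$ relative to a standard Gaussian has relative entropy at most $\frac12\mathbb E\|\nabla\log h\|^2$, the expectation being under that law. Apply it to $(I-\Pi')\mathbf x$ given $(X,\Pi'\mathbf x)$. With Pinsker's inequality, this gives
$$d_{\rm TV}\big((X,\mathbf x),(X,\mathbf x')\big)\le\tfrac12\big(\mathbb E\|(I-\Pi')\bar\mu_j\|^2\big)^{1/2}.$$

Given $X$ and the true means, any classifier tested on $\mathbf x'$ has error at least $\mathcal E(M_1^\top\Pi'M_1)$ on average over $j$. Using (5), (12) and (13), we obtain
$$\epsilon^\star(M)\ge\mathbb E\,\mathcal E(M_1^\top\Pi M_1)-\sqrt{\frac{sd+\|A\|_F^2/s^2+2r_*^2}{n_*}}.$$
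For $s=1+\lfloor(\|A\|_F^2/d)^{1/3}\rfloor$, the last term is at most $\Delta_2$. Combining with (7) proves the theorem.

If $K<d$, there is no full block. Only the entries $i,l>q$ of (9) are used, for which $\Omega'=0$. Moreover $\Pi'=\Pi$, and (12) holds with $4r_*^2/n_*$ on the right. This proves Remark 1. ∎

## C Proofs of Theorem 1(ii) and Corollary 1

### C.1 Spectral limits

For $\tau\in[1/2,1]$, let $S_\tau=A+\sqrt\tau Z_S$. Let $P_U$ be the spectral projector of $S_\tau S_\tau^\top/p$ for a set $U$. We use two known results.

**(F1)** [17; 19, Theorem 1.1]. Under Assumption 2, the measures $U\mapsto\operatorname{tr}P_U/p$ and $U\mapsto B^\top P_UB/p$ converge weakly in probability to compactly supported measures $\rho_\tau$ and $\nu_\tau$. For $z\notin\mathbb R_+$, put
$$\chi=\chi_\tau(z)=1+\tau\int\frac{\rho_\tau(dx)}{x-z},\qquad\omega=z\chi^2+\tau(1-\gamma)\chi.$$
Then
$$1-\frac1\chi=\tau\int\frac{\alpha(d\ell)}{\ell-\omega},\qquad\int\frac{\nu_\tau(dx)}{x-z}=\chi\int\frac{\beta(d\ell)}{\ell-\omega}.\tag{14}$$

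**(F2)** [18], after transposing if necessary. The function $\chi_\tau$ extends continuously from the upper half-plane to $(0,\infty)$, where $\rho_\tau$ has density $\operatorname{Im}\chi_\tau/(\pi\tau)$.

These references assume $\gamma>0$. If $\gamma=0$, then in norm
$$S_\tau^\top S_\tau/p=A^\top A/p+\tau I+o_P(1),\qquad S_\tau^\top B/p=A^\top B/p+o_P(1).$$
The Woodbury identity then gives (14), with $\rho_\tau=\alpha=\delta_0$ and $\omega=z-\tau$.

Let $H_\tau$ be the density, with respect to $\rho_\tau$, of the absolutely continuous part of $\nu_\tau$. Put $\mathcal R_\tau=\int\phi(H_\tau)\,d\rho_\tau$.

**Lemma 3.** *We have $\rho_\tau(\{0\})=(1-\gamma)_+$, $H_1=H$ almost everywhere for $\rho$, and $\liminf_{\tau\uparrow1}\operatorname{tr}\mathcal R_\tau\ge\operatorname{tr}\mathcal R_1$.*

*Proof.* By rank, both $\rho_\tau$ and $\alpha$ have mass at least $(1-\gamma)_+$ at zero. Hence $\omega<0$ for $z<0$.

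Suppose $\rho_\tau(\{0\})>0$ and let $z\uparrow0$. Then $\chi\to\infty$, and (14) forces $\omega$ to stay bounded. So $z\chi+\tau(1-\gamma)=\omega/\chi\to0$, which means $\rho_\tau(\{0\})=1-\gamma$. This proves the first claim. For $\gamma<1$, (14) also gives
$$H_\tau(0)=\tau\int\frac{\beta(d\ell)}{\ell+\omega_0},\qquad\text{where }\ \tau\int\frac{\alpha(d\ell)}{\ell+\omega_0}=1.$$
The last integral decreases strictly from $\infty$ to $0$ as a function of $\omega_0>0$. Thus $H_\tau(0)$ is continuous in $\tau$.

Now let $x>0$. For any $\chi$ with $\operatorname{Im}\chi>0$, the number $\omega=x\chi^2+\tau(1-\gamma)\chi$ lies outside $\mathbb R_+$. Indeed, if it is real, then $\tau(1-\gamma)=-2x\operatorname{Re}\chi$ and $\omega=-x|\chi|^2$. We may therefore take boundary values in (14) wherever $\rho_\tau$ has positive density. Imaginary parts give
$$H_\tau(x)=\tau\int\frac{\ell+x|\chi|^2}{|\ell-\omega|^2}\,\beta(d\ell).$$
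This proves the second claim. By Fatou's lemma, the third follows if $\chi_\tau(x)\to\chi_1(x)$ whenever $\operatorname{Im}\chi_1(x)>0$.

Let $F(\chi,z,\tau)$ be the left side minus the right side of the first equation in (14). The function $F(\cdot,x,1)$ is analytic on the upper half-plane and tends to $1$ along the imaginary axis. Its zeros are thus isolated.

Take any sufficiently small circle around $\chi_1(x)$. By compactness, there is $y_0>0$ such that $F(\cdot,x+\mathrm iy,\tau)$ has no zero on this circle for $0\le y\le y_0$ and $\tau$ near $1$. Reduce $y_0$ so that $\chi_1(x+\mathrm iy_0)$ lies inside the circle.

By Weyl's inequality, $\rho_\tau$ is weakly continuous in $\tau$. So $\chi_\tau(x+\mathrm iy_0)$ also lies inside for $\tau$ near $1$. The continuous path $y\mapsto\chi_\tau(x+\mathrm iy)$ consists of zeros of $F$, so it cannot cross the circle as $y\downarrow0$. ∎

Consider finite partitions $\mathcal U$ of $\mathbb R_+$ into intervals, cut at points which are not atoms of $\rho_\tau$ or $\nu_\tau$. Define $Q_U$ from $P_U$ as $Q_b$ was defined from $P_b$. Since $Z_T$ is independent of $S_\tau$, in probability,
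$$T^\top P_UT/p\to\nu_\tau(U)+\rho_\tau(U)I,\qquad T^\top P_UB/p\to\nu_\tau(U).\tag{15}$$
Consequently,
$$B^\top Q_UB/p\to\mathcal R_\tau(U):=\rho_\tau(U)\,\phi\big(\nu_\tau(U)/\rho_\tau(U)\big).\tag{16}$$
If $\rho_\tau(U)=0$, the limit is zero because $Q_UB=-Q_UZ_T$.

The function $\phi$ is operator monotone and operator concave, so $\sum_U\mathcal R_\tau(U)\succeq\mathcal R_\tau$. Along nested partitions generating the Borel sets, the ratios $\nu_\tau(U)/\rho_\tau(U)$ converge $\rho_\tau$-almost everywhere to $H_\tau$, by martingale convergence. Since $\phi$ is bounded, $\sum_U\mathcal R_\tau(U)\to\mathcal R_\tau$.

### C.2 Upper bound on the residual

Put $Y_p=B^\top(I-\Pi)B/p$. Fix a partition $\mathcal U$, with $\tau=1$. At most $|\mathcal U|$ full blocks have eigenvalues in more than one interval. Adding these blocks to $\mathcal V$ gives a space containing the columns of every $P_UT$. By (4), this changes $Y_p$ by a positive semidefinite matrix of expected trace at most $m|\mathcal U|d/p\to0$.

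Hence $Y_p\preceq\sum_U\mathcal R_1(U)+o_P(1)I$. Refining the partition gives
$$Y_p\preceq\mathcal R_1+o_P(1)I.\tag{17}$$

### C.3 Lower bound on the residual

Return to the Haar prior and define
$$e_p(\tau)=\frac1p\mathbb E\|B-\mathbb E[B\mid S_\tau,T]\|_F^2.$$
By (6) and Pythagoras' theorem,
$$\mathbb E\operatorname{tr}Y_p=\frac1p\mathbb E\|B-\hat B\|_F^2-o(1)\ge e_p(1)-o(1).$$
Also $e_p(1)\ge e_p(\tau)$, since $S_1$ can be simulated by adding noise to $S_\tau$.

Put $\Xi_\tau=\mathbb E[A\mid S_\tau,T]-\mathbb E[A\mid S_\tau]$. The I-MMSE identity [21] states that the derivative in $\lambda$ of the mutual information $\mathsf I(A;\sqrt\lambda A+Z_S)$ is half the minimum mean square error for $A$. Apply it with and without conditioning on $T$. Since $\mathsf I(T;S_\tau)=\mathsf I(A;S_\tau)-\mathsf I(A;S_\tau\mid T)$, we get
$$\frac{d}{d\lambda}\mathsf I(T;S_{1/\lambda})=\tfrac12\mathbb E\|\Xi_{1/\lambda}\|_F^2.$$
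Moreover, $0\le\mathsf I(T;S_\tau)\le\mathsf I(T;B)\le\|B\|_F^2/2$. So for each $\eta\in(0,1)$ there is $\tau_p\in[(1+\eta)^{-1},1]$ with
$$\mathbb E\|\Xi_{\tau_p}\|_F^2\le\|B\|_F^2/\eta=O(p/\eta).\tag{18}$$

Pass to a subsequence which realizes $\liminf e_p(1)$ and along which $\tau_p\to\tau$. Build the projectors from $S_{\tau_p}$. Since $\|S_{\tau_p}-S_\tau\|/\sqrt p\to0$, the limits (15) and (16) still hold.

For small $w>0$, choose a partition into $O(1/w)$ intervals. Each has width at most $w$ in the variable $\sqrt x$, except for an unbounded interval of zero $\rho_\tau$-mass. Call $U$ *heavy* if $\rho_\tau(U)>w^{3/2}$, and put $Q=\sum_{U\text{ heavy}}Q_U$. The other intervals have total mass $O(\sqrt w)$. By (16), $\|QB\|_F^2/p$ therefore converges in probability to a number at least $\operatorname{tr}\mathcal R_\tau-O(\sqrt w)$.

Apply (8) to the observation $S_{\tau_p}/\sqrt{\tau_p}$, and use bars for expectations given $(S_{\tau_p},T)$. For heavy $U$,
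$$Q_U\bar B=-Q_U\bar CP_UT(T^\top P_UT)^{-1}.$$
Since $\mathbb E[C\mid S_{\tau_p}]=0$, in the singular basis of $S_{\tau_p}$ we have
$$u_i^\top\bar Cu_l=\tau_p^{-1}(\sigma_l-\sigma_i)(u_i^\top\Xi_{\tau_p}v_l+u_l^\top\Xi_{\tau_p}v_i).$$
It follows that
$$\sum_{U\text{ heavy}}\|P_U\bar CP_U\|_F^2\le16pw^2\|\Xi_{\tau_p}\|_F^2.$$
By (15), on an event $\mathcal A_p$ of probability tending to one, all heavy $U$ satisfy $T^\top P_UT\succeq pw^{3/2}I$. With (18),
$$\frac1p\mathbb E\big[\mathbf 1_{\mathcal A_p}\|Q\bar B\|_F^2\big]=O(\sqrt w/\eta).$$

Now use $\|B-\bar B\|_F\ge\|QB\|_F-\|Q\bar B\|_F$ on $\mathcal A_p$, together with Minkowski's inequality. Letting $p\to\infty$ and then $w\to0$ gives $\liminf e_p(1)\ge\operatorname{tr}\mathcal R_\tau$. Letting $\eta\to0$ and applying Lemma 3 gives
$$\liminf\mathbb E\operatorname{tr}Y_p\ge\operatorname{tr}\mathcal R_1.\tag{19}$$

### C.4 Conclusion of the proofs

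The matrices $Y_p$ are bounded, so (17) and (19) imply $Y_p\to\mathcal R_1$ in probability. Hence $M_1^\top\Pi M_1\to\mathcal H$. By (6) and (7), $\hat M^\top\hat M\to\mathcal H$ and $\epsilon(\hat g;M)\to\mathcal E(\mathcal H)$.

Almost surely $P_1T\Gamma_1$ has rank $m$. So does $\hat M$, and the columns of $V$ therefore lie in $\mathcal V$. Finally, $WV^\top\hat M=(\hat M^\top\hat M)^{1/2}\to\mathcal H^{1/2}$. Part (i) completes the proof of Theorem 1(ii). ∎

**Proof of Corollary 1.** We have $\mathcal M(\mathcal M+I)^{-1}\mathcal M=\mathcal M-I+(I+\mathcal M)^{-1}$. Block inversion shows that $\mathcal H^{\rm or}$ is (3) with $H$ replaced by the constant $H^{\rm or}=\int\beta(d\ell)/(1+\ell)$. If $\gamma=0$, then $\rho=\delta_0$ and $\omega_0=1$, which gives (i).

If $\alpha=\delta_0$, then $\omega_0=1$ and (14) becomes
$$z\chi^2+(1-\gamma-z)\chi+\gamma=0,\qquad\omega=z\chi-\gamma.$$
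In the bulk the two roots are conjugate, so $x|\chi|^2=\gamma$ and $2x\operatorname{Re}\chi=x+\gamma-1$. Thus $|\ell-\omega|^2=(1+\ell)(\gamma+\ell)-\ell x$, which gives the formula for $H$.

Suppose $\beta((0,\infty))\ne0$. In the bulk, $H(x)\succeq H^{\rm or}$ and $H(x)\ne H^{\rm or}$. Since $\phi$ is monotone and injective, the upper comparison follows.

The matrix $\mathcal H^{\rm st}$ is (3) with $H$ replaced by $\beta(\mathbb R_+)$, and $\int H\,d\rho\preceq\beta(\mathbb R_+)$. Jensen's inequality gives the lower comparison. Equality fails because $H$ is not constant and $\operatorname{tr}\phi$ is strictly concave. ∎

## D Proof of Theorem 3

For (i), we have $\|A\|_F^2=O(n)$, $q\le p$ and $d=O(p^{2/5})$. Hence $\Delta_1^2+\Delta_2^2=O(1/d)$, and Theorem 2 applies.

For (ii), fix $\kappa\in(0,1]$ with $\kappa^2<c$. Take $K=p$ non-target classes, each of size $\lceil\kappa^2p^2\rceil$, and $A=\operatorname{diag}(\kappa,2\kappa,\dots,p\kappa)$. Their means have norm at most one, and $n\le cp^3$ for large $p$. Constants below may depend on $\kappa$.

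**Lemma 4.** *There are $L,c_1>0$ with the following property. If $F_l$ projects on the left singular vectors of $S$ whose singular values lie within $L$ of $\kappa l$, then $\frac1p\sum_l\mathbb E(F_l)_{ll}\ge c_1$.*

*Proof.* Put
$$Y=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad\Phi(z)=\operatorname{tr}(Y-z)^{-1},\qquad z_l=\kappa l+\mathrm i.$$
On the upper half-plane, $h=\operatorname{Re}\sqrt{-\mathrm i\Phi}$ is positive and harmonic, with $|\Phi|/2\le h^2\le|\Phi|$. Poisson's formula gives
$$\int h(x+\mathrm i)\frac{\kappa p\,dx}{\pi(x^2+\kappa^2p^2)}=h(\mathrm i+\mathrm i\kappa p)\le\sqrt{2/\kappa}.$$
The kernel is at least $1/(2\pi\kappa p)$ on $[0,\kappa p]$. By Harnack's inequality, $\frac1p\sum_l|\Phi(z_l)|^{1/2}$ is therefore bounded by a constant.

Let $G_l$ be the resolvent at $z_l$ of $Y$ with rows and columns $l$ and $p+l$ deleted. Each deletion changes the resolvent trace by at most $1/\operatorname{Im}z_l=1$. So, for a constant $C_1$, at least half of the indices $l$ always satisfy $|\operatorname{tr}G_l|\le C_1$. For these indices, $\|G_l\|_F^2=\operatorname{Im}\operatorname{tr}G_l\le C_1$.

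Let $w_1,w_2$ be columns $l$ and $p+l$ of $Y$, without the two deleted coordinates. They occupy complementary halves of the remaining coordinates. Their sum $w$ is standard Gaussian and independent of $G_l$. Pad $G_lw$ with zeros and set $v=e_l+e_{p+l}-G_lw$. Then
$$(Y-\kappa l)v=(Z_S)_{ll}(e_l+e_{p+l})-\mathrm iG_lw-(w_1^\top G_lw)e_l-(w_2^\top G_lw)e_{p+l}.$$

The two diagonal blocks of $G_l$ have equal trace, because the minor of $S$ is square. Given $G_l$, each quadratic form above thus has mean $\frac12\operatorname{tr}G_l$ and variance at most $2\|G_l\|_F^2$. On the event $|\operatorname{tr}G_l|\le C_1$, Markov's inequality gives
$$\|v\|+\|(Y-\kappa l)v\|\le C_2$$
with conditional probability at least $1/2$.

Take $L=2C_2$, and let $E$ be the spectral projector of $Y$ for $[\kappa l-L,\kappa l+L]$. When the last bound holds,
$$1=e_l^\top v\le\|Ee_l\|\,\|v\|+\|(I-E)v\|\le C_2\|Ee_l\|+\tfrac12.$$
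The eigenpairs of $Y$ are $(\pm\sigma_i,(u_i,\pm v_i)/\sqrt2)$. If $-\sigma_i$ lies in the window, so does $\sigma_i$. Hence $(F_l)_{ll}\ge\|Ee_l\|^2$, and we may take $c_1=1/(16C_2^2)$. ∎

Now draw $\theta\sim\mathcal N(0,I_p)$ and set $\mu_1=-\mu_2=\theta/\sqrt p$. The data depend on $\theta$ only through
$$t=T(e_1-e_2)/\sqrt2=\theta+\zeta,\qquad\zeta\sim\mathcal N(0,I_p).$$
Given $X$, the two test laws are $\mathcal N\big(\pm t/(2\sqrt p),(1+\frac1{2p})I\big)$. So, uniformly over classifiers $g$,
$$\mathbb E_\theta\,\epsilon(g;M)\ge\mathcal Q(1/\sqrt2)-o(1).\tag{20}$$

Fix an integer $r>2L/\kappa$. By Lemma 4, some residue class $\mathcal J$ modulo $r$ satisfies $\frac1p\sum_{l\in\mathcal J}\mathbb E(F_l)_{ll}\ge c_1/r$. Its windows are disjoint, so
$$F=\sum_{l\in\mathcal J}\operatorname{sign}(\theta_l^2-1)F_l$$
has norm at most one. Since $S$ is independent of $\theta$,
$$\frac1p\mathbb E[\theta^\top F\theta-\operatorname{tr}F]=\mathbb E|\theta_1^2-1|\cdot\frac1p\sum_{l\in\mathcal J}\mathbb E(F_l)_{ll}\ge c_2>0.\tag{21}$$

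For each fixed $\theta$, regard the signs in $F$ as constants, and classify by the sign of $\mathbf x^\top(I+\varepsilon F)t$. This rule is invariant under the rotations defining $\mathcal O(M)$, so its error bounds $\epsilon^\star(M)$ from above. Its conditional error is $\mathcal Q$ evaluated at
$$\frac{\theta^\top(I+\varepsilon F)t}{\sqrt p\,\|(I+\varepsilon F)t\|}=\frac1{\sqrt2}\Big(1+\frac{\varepsilon}{2p}(\theta^\top F\theta-\operatorname{tr}F)\Big)+O(\varepsilon^2)+o_P(1).$$
This expansion uses $\|F\|\le1$, $\|\theta\|^2/p\to1$, and the independence of $\zeta$ from $(F,\theta)$.

Taylor's formula for $\mathcal Q$ and (21) show that, for a small fixed $\varepsilon>0$ and some $c'>0$,
$$\mathbb E_\theta\,\epsilon^\star(M)\le\mathcal Q(1/\sqrt2)-2c'+o(1).$$
Subtract this from (20). Errors lie in $[0,1]$ and $\mathbb P(\|\theta\|>2\sqrt p)\to0$. So, for all large $p$ and every $g$, some $\theta$ with $\|\theta\|\le2\sqrt p$ satisfies $\epsilon(g;M)-\epsilon^\star(M)\ge c'$. ∎
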